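# A Short Proof of the $n$-Iteration Quadratic Convergence of the Modified Powell–Zangwill Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

He Limin proved that his modification of the Powell–Zangwill method, with exact line searches, converges quadratically over every $n$ iterations, that is, every $n(2n+1)$ line searches. The objective is assumed to be $C^2$ on $R^n$, with a Hessian that lies between two positive multiples of the identity and is Lipschitz at the minimum point. We give a short, self-contained proof under the same assumptions, with a constant depending on the same data. It rests on one scalar recursion and on the linear dependence of $n+1$ vectors in $R^n$. He's Q-linear rate is also recovered.

## § 1. Introduction

Powell's method [1] minimizes a function of $n$ variables by line searches alone. It builds conjugate directions by joining minimum points on parallel subspaces. Zangwill [2] added coordinate searches and obtained convergence for strictly convex functions with bounded level sets. Toint and Callier [3, 4] obtained linear and $n$-iteration superlinear rates for a class of such methods, under hypotheses on the directions and points generated. He Limin [5] introduced the PZM method, which searches along a whole fixed basis in every iteration. His main theorem, Theorem 2 below, gives an $n$-iteration quadratic rate with no hypothesis on the generated directions.

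The proof in [5], which is the only one known to me, follows the comparison technique of Cohen [6]. The method is run a second time, on the quadratic model of the objective. Perturbation bounds are derived for searches whose starting points and directions both differ, and an induction carries them through every search of the two runs. The proof also relies on quadratic termination and on a contraction inequality of Deng and Zu [7].

The purpose of this paper is to prove the theorem without any of these tools. The idea is as follows. Each new direction is at least a fixed multiple of the current error in length, so every step along it has a bounded coefficient. It follows that its component along each earlier direction, measured in the Hessian inner product, is of second order in the initial error. Among $n+1$ directions in $R^n$, two are far from orthogonal. The later of these two is therefore of second order in length, and so is the error.

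Several ingredients have earlier sources. The pattern of searches in Lemma 1 is the one behind Powell's parallel subspace argument [1]. Approximate conjugacy is a familiar tool for conjugate gradient methods; see McCormick and Ritter [8]. The normalization in § 3 is taken from [5], which also bounds the new direction from below in the quadratic model. Lemma 3 gives such a bound for the objective itself, by the usual sufficient decrease argument for cyclic coordinate descent (compare [9]). What is offered as new is the argument of § 4 that combines these facts.

Section 2 describes the method, § 3 gives two estimates, and § 4 proves the rates. The proof of the main theorem uses only Lemmas 1–3 and is independent of Theorem 1.

## § 2. The PZM Method

A *search along $d$* replaces a point $y$ by a minimum point of $f$ on $y+Rd$. The initial data are a point $x^0$, linearly independent vectors $e_1,\dots,e_n$, and nonzero vectors $p_1^1,\dots,p_n^1$. Iteration $k\ge1$ consists of two steps.

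*Step 1.* Starting from $x^{k-1}$, search successively along
$$p_n^k,\quad e_1,\dots,e_n,\quad p_1^k,\dots,p_n^k,$$
and call the points reached $t_1^k,\dots,t_{2n+1}^k$.

*Step 2.* Put
$$x^k=t_{2n+1}^k,\qquad p_i^{k+1}=p_{i+1}^k\quad(1\le i<n),\qquad p_n^{k+1}=x^k-t_1^k. \tag{2.1}$$

The value of $f$ never increases along the run. Write $q_j=p_n^j$, so that
$$q_{j+1}=x^j-t_1^j. \tag{2.2}$$
We collect the end points of the searches along $q_j$ during the first $n$ iterations in the set
$$Y_j=\{t_1^j\}\cup\{t_{2n+1-k+j}^k:\ j\le k\le n\},\qquad 1\le j\le n.$$

**Lemma 1.** (i) *The set $Y_j$ contains $t_1^j$ and $x^j$. Every $y\in Y_j$ is the end point of a search along $q_j$ and satisfies $f(y)\le f(t_1^j)$.*

(ii) *For $j<n$, every point of $Y_{j+1}$ is reached from a point of $Y_j$ by one search along $q_{j+1}$.*

*Proof.* By (2.1), $p^k_{n-k+j}=q_j$ for $1\le j\le k\le n$. So iteration $k\le n$ ends with consecutive searches along $q_1,\dots,q_k$, and the one along $q_j$ arrives at $t^k_{2n+1-k+j}$. The remaining point $t_1^j$ is the earliest point of $Y_j$, and it is reached from $x^{j-1}$ along $q_j$. Both assertions follow. ∎

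## § 3. Two Estimates

Norms are Euclidean. The hypotheses are those of [5].

**Assumption 1.** *$f\in C^2(R^n)$, and there are $m,M>0$ with $m\|y\|^2\le y^T\nabla^2f(x)y\le M\|y\|^2$ for all $x,y$.*

Let $x^*$ be the minimum point of $f$, and let $A=\nabla^2f(x^*)$.

**Assumption 2.** *$\|\nabla^2f(x)-A\|\le L\|x-x^*\|$ for all $x$.*

The conjugacy of the fixed directions is the positive number
$$\Delta=(\det A)^{1/2}\,|\det(e_1,\dots,e_n)|\Big/\prod_{i=1}^n(e_i^TAe_i)^{1/2}.$$

Searches and the rule (2.1) commute with invertible affine changes of variable. Substituting $x=x^*+A^{-1/2}z$, subtracting a constant from $f$ and rescaling the $e_i$, we may assume
$$x^*=0,\quad f(0)=0,\quad A=I,\quad \|e_i\|=1,\quad \Delta=|\det(e_1,\dots,e_n)|. \tag{3.1}$$
The substitution preserves $\Delta$ and multiplies distances by factors between $\sqrt m$ and $\sqrt M$. It replaces $m,M,L$ by $m/M,\ M/m,\ Lm^{-3/2}$, for which we keep the old letters. Hence it does not affect the data on which a constant depends. *The lemmas of this section and all proofs below use the normalization* (3.1).

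By Assumption 1, $\nabla f$ is $M$-Lipschitz, and Taylor's formula gives
$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac m2\|y-x\|^2, \tag{3.2}$$
$$\tfrac m2\|y\|^2\le f(y)\le\tfrac M2\|y\|^2. \tag{3.3}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. If $y$ is the end point of a search along a unit vector $u$, and $f(y)\le f(x)$, then*
$$|u^Ty|\le\delta(x):=\frac{LM}{2m}\|x\|^2.$$

*Proof.* Since $u^T\nabla f(y)=0$,
$$|u^Ty|\le\|\nabla f(y)-y\|=\Big\|\int_0^1(\nabla^2f(\tau y)-I)y\,d\tau\Big\|\le\tfrac L2\|y\|^2.$$
By (3.3), $\|y\|^2\le(M/m)\|x\|^2$. ∎

**Lemma 3.** *Let Assumption 1 hold, and put $K=2n^4M^2/(m\Delta)^2$. Then, for $k\ge1$,*
$$\|y\|\le K\|q_{k+1}\|\qquad\text{whenever } f(y)\le f(t_1^k). \tag{3.4}$$
*Moreover, $x^k\to0$.*

*Proof.* Write $t_i=t_i^k$, $g=\nabla f(t_1)$ and $D_k=f(t_1)-f(x^k)$. For $1\le i\le n$, the search from $t_i$ to $t_{i+1}$ is along $e_i$, so $e_i^T\nabla f(t_{i+1})=0$. By (3.2),
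$$\tfrac m2\|t_{i+1}-t_i\|^2\le f(t_i)-f(t_{i+1})\le D_k.$$
Hence
$$|e_i^Tg|\le M\|t_{i+1}-t_1\|\le nM\sqrt{2D_k/m}.$$
Expand $g=\sum\gamma_ie_i$. Cramer's rule and Hadamard's inequality give $|\gamma_i|\le\|g\|/\Delta$. Substituting both bounds in $\|g\|^2=\sum\gamma_ie_i^Tg$ gives the first inequality in
$$\|g\|^2\le mKD_k\le mK\|g\|\,\|q_{k+1}\|. \tag{3.5}$$
The second follows from convexity and (2.2).

Now let $f(y)\le f(t_1)$. By (3.3), and by (3.2) applied to the points $t_1$ and $0$,
$$\tfrac m2\|y\|^2\le f(t_1)\le\|g\|\,\|t_1\|-\tfrac m2\|t_1\|^2\le\frac{\|g\|^2}{2m}.$$
Thus $\|y\|\le\|g\|/m$, and (3.4) follows from (3.5). Taking $y=x^k$ also gives $\|x^k\|^2\le KD_k/m$, which tends to zero because $\sum_kD_k\le f(x^0)$. ∎

In particular, $q_{k+1}$ can vanish only if the run has already reached $x^*$.

## § 4. Rate of Convergence

We state the two theorems of [5] in their original order and coordinates. The first is included for completeness.

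**Theorem 1** (He). *Let Assumptions 1 and 2 hold. Then $x^k\to x^*$. If $x^k\ne x^*$ for all $k$, then*
$$\limsup_{k\to\infty}\left[\frac{(x^{k+1}-x^*)^TA(x^{k+1}-x^*)}{(x^k-x^*)^TA(x^k-x^*)}\right]^{1/2}\le(1-\Delta^2)^{1/2}.$$

*Proof.* Convergence is part of Lemma 3. For a unit vector $u$, let $P_u=I-uu^T$. A search along $u$ from $y$ ends at $y'=P_uy+(u^Ty')u$. By Lemma 2, each search after $x^k$ therefore differs from an orthogonal projection by at most $\delta(x^k)$. Projections do not increase distances, so
$$\|x^{k+1}\|\le\|P\|\,\|x^k\|+(2n+1)\delta(x^k),\qquad P=P_{e_n}\cdots P_{e_1}.$$

It remains to show that $\|P\|^2\le1-\Delta^2$. This inequality is known [7, 10], and we include a proof. Given $v=v_0$, put $\alpha_i=e_i^Tv_{i-1}$ and $v_i=v_{i-1}-\alpha_ie_i$. Then
$$\|Pv\|^2=\|v\|^2-\|\alpha\|^2,\qquad e_i^Tv=\alpha_i+\sum_{l<i}(e_i^Te_l)\alpha_l.$$
The second identity is a unit triangular system, so $\alpha=Bv$ for a matrix $B$ with $|\det B|=\Delta$. By the first, all singular values of $B$ are at most $1$. Their product is $\Delta$, so each is at least $\Delta$. Hence $\|\alpha\|\ge\Delta\|v\|$, as required. ∎

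**Theorem 2** (He's main theorem). *Let Assumptions 1 and 2 hold. There is a constant $c$, depending only on $m,M,L,n$ and $\Delta$, such that*
$$\|x^{k+n}-x^*\|\le c\,\|x^k-x^*\|^2\qquad\text{for all }k\ge0. \tag{4.1}$$

*Proof.* We may assume $x^{k+n}\ne0$. By (3.4), $q_2,\dots,q_{k+n+1}$ are then nonzero. So $x^k$ and its current directions are admissible initial data, and it suffices to treat $k=0$. Put $\delta=\delta(x^0)$ and $u_j=q_j/\|q_j\|$ for $1\le j\le n+1$.

(i) Fix $i\le n$, and for $i\le j\le n$ let
$$s_j=\max_{y\in Y_j}|u_i^Ty|.$$
Lemmas 1(i) and 2 give $s_i\le\delta$. By (2.2), $q_{j+1}$ is a difference of two points of $Y_j$, so
$$|u_i^Tq_{j+1}|\le2s_j. \tag{4.2}$$
For $j<n$, Lemma 1(ii) writes any $y'\in Y_{j+1}$ as $y'=y+\alpha q_{j+1}$ with $y\in Y_j$. By (3.4), both $y$ and $y'$ have norm at most $K\|q_{j+1}\|$, so $|\alpha|\le2K$. With (4.2), this gives
$$s_{j+1}\le(1+4K)s_j.$$
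Consequently,
$$|u_i^Tq_{j+1}|\le2(1+4K)^{n-1}\delta\qquad(1\le i\le j\le n). \tag{4.3}$$

(ii) The vectors $u_1,\dots,u_{n+1}$ of $R^n$ satisfy a nontrivial relation $\sum\lambda_lu_l=0$. Choose $r$ with $|\lambda_r|$ largest. Taking the inner product with $u_r$ gives $1\le\sum_{l\ne r}|u_l^Tu_r|$. Hence $|u_i^Tu_{j+1}|\ge1/n$ for some $1\le i\le j\le n$. For this pair, (3.4) and (4.3) give
$$\|x^n\|\le K\|q_{j+1}\|\le nK\,|u_i^Tq_{j+1}|\le2nK(1+4K)^{n-1}\delta.$$
Since $\delta=(LM/2m)\|x^0\|^2$, this is (4.1). ∎

**Remark 1.** Under the same assumptions, and for $n\ge2$, the proof gives a quadratic rate over only $n-1$ iterations for the points $t_1^k$:
$$\|t_1^{k+n-1}-x^*\|\le c\,\|t_1^k-x^*\|^2\qquad(k\ge1).$$
As before, reduce to $k=1$ and $t_1^n\ne0$. Use $\delta=\delta(t_1^1)$, as Lemma 1(i) permits, and replace $q_{n+1}$ by $t_1^n$. Then (4.2) still holds, because $t_1^n\in Y_n$. The bound $\|t_1^n\|\le K\|q_{j+1}\|$ needed in (ii) follows from (3.4) for $j<n$, and from $K\ge1$ for $j=n$.

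**Remark 2.** Assumption 2 enters only through Lemma 2. Under Assumption 1 alone, the proof of Theorem 2 works with
$$\delta=\sup\{\|\nabla f(y)-y\|:\ f(y)\le f(x^k)\}=o(\|x^k\|),$$
and gives an $n$-iteration superlinear rate. For quadratic $f$ we have $\delta=0$, so quadratic termination is a consequence of the proof.

**Remark 3.** The local version noted in [5] follows as well. Suppose that the two assumptions hold only in a ball about a point $x^*$, and that $t_i^k\to x^*$ for each $i$. Passing to the limit in $e_i^T\nabla f(t_{i+1}^k)=0$ gives $\nabla f(x^*)=0$, so $x^*$ is a local minimum point. Our estimates are applied only on segments joining points of the run to one another or to $x^*$. Therefore the conclusion of Theorem 1 remains valid, and (4.1) holds for all large $k$.

## References

[1] Powell, M. J. D., An efficient method for finding the minimum of a function of several variables without calculating derivatives, *Comput. J.*, **7** (1964), 155–162.

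[2] Zangwill, W. I., Minimizing a function without calculating derivatives, *Comput. J.*, **10** (1967), 293–296.

[3] Toint, P. L. and Callier, F. M., On the uniform nonsingularity of matrices of search directions and the rate of convergence in minimization algorithms, *J. Optim. Theory Appl.*, **23** (1977), 511–529.

[4] Toint, P. L. and Callier, F. M., On the accelerating property of an algorithm for function minimization without calculating derivatives, *J. Optim. Theory Appl.*, **23** (1977), 531–547; errata, **26** (1978), 465–467.

[5] He Limin, A modification of Powell–Zangwill's method and its rate of convergence, *Chin. Ann. of Math.*, **8B** (4) (1987).

[6] Cohen, A. I., Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248–259.

[7] Deng, N. Y. and Zu, M. F., Research on the theory of Powell's method, *Kexue Tongbao*, **10** (1979), 433–437 (in Chinese; as cited in [5]).

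[8] McCormick, G. P. and Ritter, K., Alternative proofs of the convergence properties of the conjugate-gradient method, *J. Optim. Theory Appl.*, **13** (1974), 497–518.

[9] Beck, A. and Tetruashvili, L., On the convergence of block coordinate descent type methods, *SIAM J. Optim.*, **23** (2013), 2037–2060.

[10] Meany, R. K., A matrix inequality, *SIAM J. Numer. Anal.*, **6** (1969), 104–107.
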